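\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\signed}{\textnormal{\textsc{Signed}}}
\newcommand{\smw}{\textnormal{\textsc{Signed-MW}}}
\newcommand{\multi}{\textnormal{\textsc{Multiscale}}}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Minimax Regret of Online Linear Optimization\\ with Many Hints}
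\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of online linear optimization on the Euclidean unit ball when the learner sees $K$ hint vectors before each decision. Suppose that some convex combination of the hints is $\alpha$-correlated with the cost in all but $B$ of the $T$ rounds. Then, for all values of these parameters and in every dimension $d\ge2$, the minimax regret is within an absolute constant factor of
\[
\min\left\{\sqrt T,\ \sqrt{\frac B\alpha}+\frac{\log(e+\alpha^2T)+\sqrt{\log(e+\alpha^2K)}}{\alpha}\right\}.
\]
One deterministic algorithm attains this rate without knowing $T$, $\alpha$ or $B$. This improves every term in the bound of Bhaskara, Cutkosky, Kumar and Purohit, and removes the factor they pay for not knowing $\alpha$. A variant that takes $O(dK)$ time per round has the same guarantee with $\log K$ in place of $\log(e+\alpha^2K)$, and needs the hints to be good only on average.
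\end{abstract}

\section{Introduction}\label{sec:intro}

Online linear optimization (OLO) is a game of $T$ rounds. In round $t$ a learner picks a point $x_t$, then sees a cost vector $c_t$ and pays $\ip{c_t,x_t}$. Its \emph{regret} is the amount by which its total payment exceeds that of the best fixed point. In this paper the points and the costs lie in the Euclidean unit ball of $\R^d$, where the optimal regret is $\Theta(\sqrt T)$~\cite{Zin03,ABRT08}.

A little advance information about the costs changes this rate dramatically. Building on work of Hazan and Megiddo~\cite{HM07}, Dekel et al.~\cite{DFHJ17} showed that the regret is logarithmic in $T$ if each round begins with a \emph{hint}, a vector that has correlation at least $\alpha$ with the coming cost. Bhaskara, Cutkosky, Kumar and Purohit~\cite{BCKP20a} allowed the hint to fail in $B$ rounds and proved the dimension-free bound $O(\sqrt{1+B}\,(\log T)/\alpha)$. They later showed that similar guarantees are possible with only about $\sqrt T$ queries to the hints~\cite{BCKP21}.

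Our starting point is their paper~\cite{BCKP20b}, in which the learner receives $K$ hints per round and $B$ counts the failures of the best fixed convex combination of the hints. For known $\alpha$, its main theorem gives regret
\begin{equation}\label{eq:old}
O\left(\sqrt{\frac{B\log T}{\alpha}}+\frac{\log T+\sqrt{(\log T)(\log K)}}{\alpha}\right).
\end{equation}
For unknown $\alpha$, a randomized algorithm obtains $O(\log\log T)$ times this bound in expectation against an oblivious adversary. To our knowledge these are the best general bounds for the problem. The better bound $O(\sqrt B+(\log T+\sqrt{\log K})/\alpha)$ is proved in~\cite{BCKP20b} under the extra assumption that no hint is ever negatively correlated with the cost. The known lower bounds include $\Omega(\sqrt B)$~\cite{BCKP20a}, as well as $\Omega(1/\alpha)$ and, for suitable $K$, $\Omega(\sqrt{(\log K)/\alpha})$~\cite{BCKP20b}. Logarithmic growth in $T$ is also known to be unavoidable on curved sets~\cite{FJ14,HLGS17,DFHJ17}. These results leave gaps in the dependence on $\alpha$, a question raised in~\cite{BCKP20b}, and they do not tell us whether $\log T$ has to multiply $B$ and $\log K$.

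\paragraph{Our results.}
We close these gaps. For all $T$, $K$, $\alpha$ and $B$, and in every dimension $d\ge 2$, the minimax regret is
\begin{equation}\label{eq:rate}
\Theta\left(\min\left\{\sqrt T,\ \sqrt{\frac B\alpha}+\frac{\log(e+\alpha^2T)+\sqrt{\log(e+\alpha^2K)}}{\alpha}\right\}\right).
\end{equation}
The upper bound is Theorem~\ref{thm:main}, and the lower bounds are in Section~\ref{sec:lower}. Thus the bad rounds, the horizon and the number of hints contribute separate additive terms, and up to $1/\alpha^2$ hints cost only a constant factor more than one. The upper bound is achieved by a deterministic algorithm that is given none of $T$, $\alpha$, $B$, so it also holds against adaptive adversaries. The lower bounds hold for randomized algorithms that know all the parameters and face an oblivious adversary.

The algorithm that attains~\eqref{eq:rate} is not computationally efficient. We also give an algorithm that takes $O(dK)$ time per round and attains~\eqref{eq:rate} with $\log K$ in place of $\log(e+\alpha^2K)$ (Theorem~\ref{thm:mw}). It already removes both factors $\sqrt{\log T}$ from~\eqref{eq:old}, as well as the factor $\log\log T$. It is optimal whenever $\max\{K,T\}\ge\alpha^{-2-\delta}$ for a fixed $\delta>0$. Its guarantee also lets good rounds cancel bad ones, and so it has logarithmic regret for noisy hints that fail in a constant fraction of the rounds (Section~\ref{sec:apps}).

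The upper bounds have two ingredients. The first is a single hint algorithm whose regret depends on the hints only through the \emph{signed} partial sums $\sum_{s\le t}\ip{c_s,h_s}$. These sums are linear in the hints, so ordinary multiplicative weights can compete with every convex combination. The smoothed hinge loss and the combiner of~\cite{BCKP20b} are then not needed. The second ingredient, used only to obtain $\log(e+\alpha^2K)$, is a method for learning a convex combination at many scales at once.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\cB$ for the unit ball of $\R^d$, $\Delta_K$ for the probability simplex in $\R^K$, and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The symbols $O,\Omega,\Theta$ hide only absolute constants.

In round $t=1,\dots,T$ the algorithm sees hints $h_t^{(1)},\dots,h_t^{(K)}\in\cB$, plays $x_t\in\cB$, and then sees $c_t\in\cB$. Put
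\[
S_t=\sum_{s\le t}c_s,\qquad V_t=\sum_{s\le t}\|c_s\|^2\le t .
\]
The regret of an algorithm $\mathcal A$ is
\[
\reg_{\mathcal A}=\sup_{u\in\cB}\sum_{t=1}^T\ip{c_t,x_t-u}=\sum_{t=1}^T\ip{c_t,x_t}+\|S_T\| .
\]
For $w\in\Delta_K$ let $h_t(w)=\sum_iw^{(i)}h_t^{(i)}$. As in~\cite{BCKP20b}, $H(w)$ denotes the hint sequence $(h_t(w))_t$, and $H(\vec w)$ denotes $(h_t(w_t))_t$ when the weights $\vec w=(w_1,w_2,\dots)$ vary. Define $a_t\in\R^K$ by $a_t^{(i)}=\ip{c_t,h_t^{(i)}}$. Then $\ip{c_t,h_t(w)}=\ip{a_t,w}$ and $\|a_t\|_\infty\le\|c_t\|$.

For $\alpha\in(0,1]$ and a hint sequence $\vec h$, we define the set of \emph{bad} rounds and the \emph{deficit} by
\[
B^{\vec h}_\alpha=\{t\le T:\ip{c_t,h_t}<\alpha\|c_t\|^2\},\qquad
D^{\vec h}_\alpha=\max_{0\le t\le T}\ \sum_{s\le t}\bigl(\alpha\|c_s\|^2-\ip{c_s,h_s}\bigr).
\]
Only bad rounds contribute positive terms to the deficit. Hence
\begin{equation}\label{eq:DB}
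0\le D^{\vec h}_\alpha\le\alpha\sum_{t\in B^{\vec h}_\alpha}\|c_t\|^2+\sum_{t=1}^T\bigl(-\ip{c_t,h_t}\bigr)_+\le2|B^{\vec h}_\alpha| .
\end{equation}

For integers $T,K\ge1$ and $B\ge0$, the \emph{minimax regret} $\reg^\star(T,K,\alpha,B)$ is the infimum over randomized algorithms of the supremum of $\E[\reg_{\mathcal A}]$ over all fixed inputs with $\min_{w\in\Delta_K}|B_\alpha^{H(w)}|\le B$.

\subsection{Single hint case}

All our upper bounds reduce to the following result for $K=1$. The algorithm and the proof are in Appendix~\ref{app:single}.

\begin{theorem}\label{thm:single}
There is a deterministic algorithm \signed{}, with no parameters and $O(d)$ time per round, that has the following guarantee. Given a hint sequence $\vec h$, let $M_t=\max_{0\le r\le t}\sum_{s\le r}\ip{c_s,h_s}$. Then
\begin{equation}\label{eq:profile}
\reg_{\signed}\le10\sum_{t\le T:\,c_t\ne0}\frac{\|c_t\|^2}{\sqrt{V_t}+M_t}.
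\end{equation}
Consequently $\reg_{\signed}\le20\sqrt{V_T}$, and for every $\alpha\in(0,1]$,
\begin{equation}\label{eq:single}
\reg_{\signed}\le20\sqrt{\frac{D^{\vec h}_\alpha}{\alpha}}+\frac{20}{\alpha}\log\bigl(1+\alpha\sqrt{V_T}\bigr).
\end{equation}
\end{theorem}

We use a device from~\cite{BCKP20a}. Playing $x-\frac12(1-\|x\|^2)h_t$ instead of $x$ turns the linear cost into a quadratic function of $x$ with curvature $\ip{c_t,h_t}$. In~\cite{BCKP20a,BCKP20b} this curvature is replaced by its absolute value to make the function convex, and each negatively correlated round is then charged to the regret. We keep the sign. The individual functions may now be concave, but following the leader only requires their \emph{sum} to be strongly convex, and we add just enough curvature to ensure this.

\section{Many hints: Unknown $\alpha$}\label{sec:many}

Both algorithms in this section have the two-level form used in~\cite{BCKP20b}. They choose weights $w_t\in\Delta_K$ from the past rounds and pass the hint $h_t(w_t)$ to a single hint algorithm, in our case \signed{}. By Theorem~\ref{thm:single}, it remains to make the deficit of $H(\vec w)$ small.

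\subsection{Multiplicative weights on correlations}

We begin with the efficient algorithm, \smw{}. For $K\ge2$ it uses the weights
\[
w_t^{(i)}\ \propto\ \exp\Bigl(\eta_t\sum_{s<t}a_s^{(i)}\Bigr),\qquad \eta_t=\sqrt{\frac{\log K}{1+V_{t-1}}},
\]
and for $K=1$ it is just \signed{}.

\begin{theorem}\label{thm:mw}
The algorithm \smw{} is deterministic and takes $O(dK)$ time per round. Its regret is at most $20\sqrt{V_T}$, and simultaneously for all $\alpha\in(0,1]$ and $w\in\Delta_K$,
\begin{align*}
\reg_{\smw}&\le29\sqrt{\frac{D_\alpha^{H(w)}}{\alpha}}+\frac{40\log(1+\alpha\sqrt{V_T})+57\sqrt{\log K}}{\alpha}\\
&=O\left(\sqrt{\frac{|B_\alpha^{H(w)}|}{\alpha}}+\frac{\log(e+\alpha^2T)+\sqrt{\log K}}{\alpha}\right).
\end{align*}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:single} and~\eqref{eq:DB} we may assume $K\ge2$. The standard bound for exponential weights with positive non-increasing learning rates (see~\cite{McM17}) states that for every $t$ and $w$,
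\[
\sum_{s\le t}\ip{a_s,w-w_s}\le\frac{\log K}{\eta_t}+\frac12\sum_{s\le t}\eta_s\|a_s\|_\infty^2 .
\]
We have $1+V_{s-1}\ge V_s$ and $\sum_{s\le t:\,c_s\neq 0}\|c_s\|^2/\sqrt{V_s}\le2\sqrt{V_t}$. Therefore
\begin{equation}\label{eq:hedge}
\sum_{s\le t}\ip{a_s,w-w_s}\le2\sqrt{V_t\log K}+\sqrt{\log K}\le\frac\alpha2V_t+\frac{4\log K}{\alpha},
\end{equation}
where the last step uses the AM--GM inequality and $\sqrt{\log K}\le2\log K$. Since $\sum_{s\le t}\ip{a_s,w}\ge\alpha V_t-D^{H(w)}_\alpha$ for every $t$, we obtain
\[
D^{H(\vec w)}_{\alpha/2}\le D^{H(w)}_\alpha+\frac{4\log K}{\alpha}.
\]
Now apply Theorem~\ref{thm:single} with threshold $\alpha/2$. The second line of the bound follows from~\eqref{eq:DB} and $1+x\le e+x^2$.
\end{proof}

If $N=\max\{K,T\}\ge\alpha^{-2-\delta}$, then $\log K\le\log N\le(1+2/\delta)\log(\alpha^2N)$. So for fixed $\delta>0$, Theorem~\ref{thm:mw} already gives the rate~\eqref{eq:rate} in this range.

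\subsection{Multiscale gains}

The bound~\eqref{eq:hedge} ignores the fact that the best combination is good \emph{in each round} outside the bad set. We now use this fact to replace $(\log K)/\alpha$ in the deficit by $\Lambda(\alpha)$, where
\[
\Lambda(\eps)=\frac{\log(e+\eps^2K)}{\eps}.
\]
Note that
\begin{equation}\label{eq:Lambda}
\Lambda(q\eps)\le\Lambda(\eps)/q\qquad\text{for }0<q\le1 .
\end{equation}

Following Maurey's method~\cite{Pis81}, we approximate $w\in\Delta_K$ by the empirical distribution of $m$ samples from $w$. For $m=\eps^{-2}$, the number of such distributions has logarithm $O(\Lambda(\eps)/\eps)$. An experts algorithm over them would have the desired overhead $\Lambda(\eps)$ if its learning rate were of order $1/\eps$, but such a rate requires gains of size $O(\eps)$. We therefore split the gain into layers of increasing size, and use fewer samples for the larger layers. This is a form of chaining; see~\cite{GG15} for chaining in online learning and~\cite{BDHN17} for entropies weighted by scale.

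Fix an integer $J\ge1$ and let $\eps=8^{-J}$. Define sample sizes and thresholds by
\[
m_j=16^{-j}\eps^{-2}\quad(0\le j\le J),\qquad \tau_0=0,\qquad\tau_j=8^j\eps\quad(1\le j\le J).
\]
The $m_j$ are integers and $\tau_J=1$. Let $\Gamma_j=\{z\in\Delta_K:m_jz\in\mathbb Z^K\}$ and $E_j=\Gamma_{j-1}\times\Gamma_j$. Given $w\in\Delta_K$, let $z_j\in\Gamma_j$ be the empirical distribution of $m_j$ independent samples from $w$, drawn independently for each $j$. Let $Q_j(w)$ be the law of $(z_{j-1},z_j)$, viewed as a probability vector indexed by $E_j$.

Write $[x]_\tau$ for the projection of $x\in\R$ onto $[-\tau,\tau]$, and let $r_j(x)=x-[x]_{\tau_j}$. For $a\in[-1,1]^K$ and $1\le j\le J$, the $j$th layer of the gain is the function on $E_j$ given by
\[
f_j^a(z,z')=\bigl[\,r_{j-1}(\ip{a,z})-r_j(\ip{a,z'})\,\bigr]_{2\tau_j}.
\]
Its mean under a probability vector $p_j$ on $E_j$ is $\ip{f^a_j,p_j}$. The next proposition collects the properties that we need.

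\begin{proposition}\label{prop:layers}
Let $\|a\|_\infty\le\gamma\le1$, let $w\in\Delta_K$, and put $x=\ip{a,w}$. Then, with sums over $1\le j\le J$:
\begin{enumerate}[label=(\alph*)]
\item $\bigl|\sum_j\ip{f^a_j,Q_j(w)}-x\bigr|\le64\,\eps\gamma^2$.
\item $\sum_j\tau_j^{-1}\ip{(f^a_j)^2,Q_j(w)}\le100|x|+2200\,\eps\gamma^2$.
\item $\sum_j\tau_j\log|E_j|\le192\,\Lambda(\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\xi_j=\ip{a,z_j}-x$, and abbreviate $f_j=f^a_j(z_{j-1},z_j)$. The variable $\xi_j$ is an average of $m_j$ independent centered variables, each bounded by $2\gamma$ and of variance at most $\gamma^2$. Hence
\begin{equation}\label{eq:moments}
\E\xi_j^2\le\frac{\gamma^2}{m_j},\qquad
\E\xi_j^4\le\frac{4m_j+3m_j(m_j-1)}{m_j^4}\,\gamma^4\le\frac{4\gamma^2}{m_j^2}.
\end{equation}
We will also use the identity $m_j^2\tau_j^3=2^j/\eps$, valid for $j\ge1$.

(a) Let $Y_j=r_{j-1}(x+\xi_{j-1})-r_j(x+\xi_j)$, so that $f_j=[Y_j]_{2\tau_j}$. The map $r_0$ is the identity and $r_J$ vanishes on $[-1,1]$. Thus $\sum_jY_j=x+\xi_0$, which has mean $x$. Each $r_j$ is $1$-Lipschitz and $|r_{j-1}-r_j|\le\tau_j$, so $|Y_j|\le\tau_j+|\xi_{j-1}-\xi_j|$. It follows that
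\[
|Y_j-f_j|\le\bigl(|\xi_{j-1}-\xi_j|-\tau_j\bigr)_+\le\frac{|\xi_{j-1}-\xi_j|^4}{\tau_j^3}\le\frac{8(\xi_{j-1}^4+\xi_j^4)}{\tau_j^3}.
\]
By~\eqref{eq:moments} and $m_{j-1}\ge m_j$, the right side has mean at most $64\cdot2^{-j}\eps\gamma^2$. Summing over $j$ proves~(a).

(b) For $j=1$ we have $|f_1|\le 2\tau_1$ and $|f_1|\le|x+\xi_0|+|x+\xi_1|$. Hence $|f_1|\le2\min\{\tau_1,|x|\}+|\xi_0|+|\xi_1|$, and
\[
\frac{\E f_1^2}{\tau_1}\le12|x|+\frac{3(\E\xi_0^2+\E\xi_1^2)}{8\eps}\le12|x|+7\eps\gamma^2 .
\]
For $j\ge2$ we use $\E f_j^2/\tau_j\le4\tau_j\Pr[f_j\ne0]$. The indices with $\tau_{j-1}<2|x|$ satisfy $\tau_j<16|x|$, so together they contribute at most $4\cdot16\cdot\frac87|x|\le74|x|$. For any other $j\ge2$, the event $f_j\neq0$ implies $|\xi_{j-1}|>\tau_{j-1}/2$ or $|\xi_j|>\tau_j/2$. By Markov's inequality and~\eqref{eq:moments}, such an index contributes at most
\[
4\tau_j\left(\frac{16\,\E\xi_{j-1}^4}{\tau_{j-1}^4}+\frac{16\,\E\xi_j^4}{\tau_j^4}\right)
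=\frac{512\,\E\xi_{j-1}^4}{\tau_{j-1}^3}+\frac{64\,\E\xi_j^4}{\tau_j^3}\le4352\cdot2^{-j}\eps\gamma^2 .
\]
The total is at most $86|x|+2183\,\eps\gamma^2$.

(c) We have $\Gamma_j\subseteq\Gamma_{j-1}$ and $|\Gamma_j|=\binom{K+m_j-1}{m_j}\le(e(1+K/m_j))^{m_j}$. Therefore
\[
\log|E_j|\le2m_{j-1}\bigl(1+\log(1+16^{j-1}\eps^2K)\bigr)\le6j\,m_{j-1}\log(e+\eps^2K).
\]
Now use $\tau_jm_{j-1}=16\cdot2^{-j}/\eps$ and $\sum_{j\ge1}j2^{-j}=2$.
\end{proof}

The layers cannot be learned separately, because they must all describe the same weight vector. We couple them by following the regularized leader over the compact convex set
\[
\cP=\operatorname{conv}\{Q(w):w\in\Delta_K\},\qquad Q(w)=(Q_1(w),\dots,Q_J(w)).
\]
A point $p=(p_1,\dots,p_J)\in\cP$ determines the weights $\mu(p)=\sum_{(z,z')\in E_1}p_1(z,z')\,z\in\Delta_K$. The map $\mu$ is linear and $\mu(Q(w))=w$. Let $\zeta_j=1/(200\tau_j)$, so that $|\zeta_jf^a_j|\le1/100$, and let $\Ent$ denote Shannon entropy. After seeing $a_1,\dots,a_t$, the \emph{level-$J$ learner} forms
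\begin{equation}\label{eq:U}
U_t(p)=\sum_{j=1}^J\frac1{\zeta_j}\Bigl(\Ent(p_j)+\sum_{s\le t}\bigl\langle\log(1+\zeta_jf_j^{a_s}),\,p_j\bigr\rangle\Bigr)
\end{equation}
and outputs $w_{t+1}=\mu(p^{t+1})$, where $p^{t+1}=\argmax_{p\in\cP}U_t(p)$. The logarithm in~\eqref{eq:U} comes from the Prod algorithm~\cite{CMS07}. Algorithm~\ref{alg:multi} runs these learners for increasing values of $J$.

\begin{algorithm}[ht]
\caption{\multi}\label{alg:multi}
\begin{algorithmic}
\STATE Start \signed{} and a level-$1$ learner; set $J\gets1$ and $W\gets0$
\FOR{$t=1,2,\dots$}
\STATE Take $w_t$ from the current learner and give the hint $h_t(w_t)$ to \signed{}
\STATE Play the point $x_t$ chosen by \signed{} and observe $c_t$
\STATE Give $c_t$ to \signed{} and $a_t$ to the current learner; set $W\gets W+\|c_t\|^2$
\IF{$8^{-J}W\ge\Lambda(8^{-J})$}
\STATE Set $J\gets J+1$ and $W\gets0$; replace the learner by a fresh level-$J$ learner
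\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\phi(x)=x-|x|/2$. We prove the following guarantee in Appendix~\ref{app:many}.

\begin{proposition}\label{prop:weights}
There is an absolute constant $\kappa\ge1$ such that the weights chosen by \multi{} satisfy, for all $t$, $w\in\Delta_K$ and $\beta\in(0,1]$,
\[
\sum_{s\le t}\ip{a_s,w_s}\ge\sum_{s\le t}\phi(\ip{a_s,w})-\kappa\bigl(\beta V_t+\Lambda(\beta)\bigr).
\]
\end{proposition}

Sakaue~\cite{Sak26} recently proved small-loss bounds of a related form by a different method. His bounds scale with the Euclidean norm of the gradients, which for $a_t$ can be as large as $\sqrt K$. Proposition~\ref{prop:weights} uses only the $\ell_\infty$ norm. We can now prove our main theorem.

\begin{theorem}\label{thm:main}
The deterministic algorithm \multi{} has regret at most $20\sqrt{V_T}$, and
\[
\reg_{\multi}=O\left(\inf_{\alpha\in(0,1]}\ \inf_{w\in\Delta_K}\left\{\sqrt{\frac{|B_\alpha^{H(w)}|}{\alpha}}+\frac{\log(e+\alpha^2V_T)+\sqrt{\log(e+\alpha^2K)}}{\alpha}\right\}\right).
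\]
\end{theorem}

\begin{proof}
The first bound is part of Theorem~\ref{thm:single}. Fix $\alpha$ and $w$. If $s\notin B^{H(w)}_\alpha$, then $\phi(\ip{a_s,w})\ge\frac\alpha2\|c_s\|^2$. Otherwise $\phi(\ip{a_s,w})\ge-\frac32\ge\frac\alpha2\|c_s\|^2-2$. Apply Proposition~\ref{prop:weights} with $\beta=\alpha/(4\kappa)$ and use~\eqref{eq:Lambda}. For every $t$ this gives
\[
\sum_{s\le t}\ip{c_s,h_s(w_s)}\ge\frac\alpha4V_t-2|B_\alpha^{H(w)}|-4\kappa^2\Lambda(\alpha).
\]
In other words, $D^{H(\vec w)}_{\alpha/4}\le2|B_\alpha^{H(w)}|+4\kappa^2\Lambda(\alpha)$. By~\eqref{eq:single} with threshold $\alpha/4$,
\[
\reg_{\multi}\le20\sqrt{\frac{8|B_\alpha^{H(w)}|}{\alpha}+\frac{16\kappa^2\log(e+\alpha^2K)}{\alpha^2}}+\frac{80}{\alpha}\log\bigl(1+\alpha\sqrt{V_T}\bigr),
\]
and the theorem follows.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We now show that each term of~\eqref{eq:rate} is necessary. In each case we draw the input at random, independently of the algorithm, and bound the expected regret of an arbitrary algorithm from below. Throughout, $d\ge2$, the vectors $e_1,e_2$ are orthonormal, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. An input with one hint becomes an input with $K$ hints by repeating the hint. We use Khintchine's inequality in the form $\E|\sum_i\sigma_iy_i|\ge\|y\|/\sqrt3$.

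The first construction adds a drift to the orthogonal adversary of~\cite{ABRT08}. It shows that~\eqref{eq:profile} is tight for every prescribed sequence of correlations in $[0,1/2]$.

\begin{theorem}\label{thm:lbT}
For any $b_1,\dots,b_T\in[0,1/2]$ there is a random single hint input with $\ip{c_t,h_t}=b_t$ and $\|c_t\|^2=b_t^2+1/4$ on which every algorithm has expected regret at least $\frac14\sum_t\|c_t\|^2/(\sqrt{V_t}+M_t)$. Moreover,
\[
\reg^\star(T,K,\alpha,0)\ge\frac{\log(1+\alpha\sqrt T)}{8\alpha}=\Omega\left(\min\left\{\sqrt T,\frac{\log(e+\alpha^2T)}{\alpha}\right\}\right).
\]
\end{theorem}

\begin{proof}
We work in the plane spanned by $e_1,e_2$. Let $h_1=e_1$, and let $h_t=S_{t-1}/\|S_{t-1}\|$ for $t\ge2$. Let $c_t=b_th_t+\frac12\sigma_th_t^\perp$, where $h_t^\perp$ is $h_t$ rotated by a right angle. The norms $s_t=\|S_t\|$ satisfy $s_t^2=(s_{t-1}+b_t)^2+\frac14$, so they are deterministic and positive for $t\ge1$. Here $M_t=b_1+\dots+b_t$, and induction gives $s_t\le M_t+\sqrt t/2$.

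The sign $\sigma_t$ is independent of $(x_t,h_t)$, so $\E\ip{c_t,x_t}\ge-b_t$. Hence the expected regret is at least
\[
\sum_{t=1}^T(s_t-s_{t-1}-b_t)=\sum_{t=1}^T\frac{1/4}{s_t+s_{t-1}+b_t}\ge\sum_{t=1}^T\frac1{8s_t}\ge\frac18\sum_{t=1}^T\frac1{\sqrt t/2+M_t}.
\]
Since $\frac14\le\|c_t\|^2\le\frac12$, this proves the first claim.

For the second claim take $b_t=\alpha/2$, so that no round is bad. The last expression becomes $\frac14\sum_tg(t)$, where $g(v)=1/(\sqrt v+\alpha v)$. We have $\int_0^1g\le2\le4g(1)$, and $\int_{t-1}^tg\le2g(t)$ for $t\ge2$. So the expected regret is at least $\frac1{16}\int_0^Tg=\frac1{8\alpha}\log(1+\alpha\sqrt T)$. Finally, $\log(1+x)\ge x/2$ for $0\le x\le1$, and $\log(1+x)\ge\frac12\log(e+x^2)$ for $x\ge1$.
\end{proof}

Next, one bad round can cancel the advantage of $1/\alpha$ good rounds. The construction is a two-dimensional version of a mean-zero instance from~\cite{BCKP20a}.

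\begin{theorem}\label{thm:lbB}
$\reg^\star(T,K,\alpha,B)\ge\frac1{10}\min\{\sqrt T,\sqrt{B/\alpha}\}$.
\end{theorem}

\begin{proof}
The case $B=0$ follows from Theorem~\ref{thm:lbT}, so let $B\ge1$ and $n=\min\{T,\lceil B/(2\alpha)\rceil\}$. Let $Y_1,Y_2,\dots$ be independent of each other and of the signs, with $Y_t=-1/2$ with probability $\alpha/(1+\alpha)$ and $Y_t=\alpha/2$ otherwise. Thus $\E Y_t=0$. Let $\nu$ be the smaller of $n$ and the index of the $B$th negative $Y_t$. Set $h_t=e_1$ for all $t$. Set $c_t=Y_te_1+\frac12\sigma_te_2$ for $t\le\nu$, and $c_t=0$ afterwards.

A round is bad only if $t\le\nu$ and $Y_t<0$, so there are at most $B$ bad rounds. The event $t\le\nu$ is determined before round $t$. Hence $c_t$ has conditional mean zero, and every algorithm has expected cost zero. By Markov's inequality, $\Pr[\nu<n]\le(n-1)\alpha/B\le1/2$. As $\nu$ is independent of the signs, the expected regret is
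\[
\E\|S_T\|\ge\frac12\,\E\Bigl|\sum_{t\le\nu}\sigma_t\Bigr|\ge\frac{\E\sqrt\nu}{2\sqrt3}\ge\frac{\sqrt n}{4\sqrt3}\ge\frac1{10}\min\{\sqrt T,\sqrt{B/\alpha}\}.\qedhere
\]
\end{proof}

For the dependence on $K$ we need a small set of sign vectors whose convex hull contains a large cube. Inclusions of this kind are known for random polytopes~\cite{GH02,LPRT05}. Appendix~\ref{app:many} contains a short proof of the version we use.

\begin{lemma}\label{lem:cube}
For all integers $m,k\ge1$ there is a set of at most $64m2^k$ vectors in $\{\pm1\}^{mk}$ whose convex hull contains $\frac1{4\sqrt m}[-1,1]^{mk}$.
\end{lemma}

\begin{theorem}\label{thm:lbK}
If $\alpha^2K\ge16$, then $\reg^\star(T,K,\alpha,0)=\Omega\bigl(\min\{\sqrt T,\sqrt{\log(e+\alpha^2K)}/\alpha\}\bigr)$.
\end{theorem}

\begin{proof}
We first find $n=\Omega(\alpha^{-2}\log(e+\alpha^2K))$ and $v^{(1)},\dots,v^{(K)}\in\{\pm1\}^n$, with repetitions allowed, whose convex hull contains $[-\alpha,\alpha]^n$. If $\alpha>1/4$, take $n=\lfloor\log_2K\rfloor$ and all sign vectors. Otherwise apply Lemma~\ref{lem:cube} with $m=\lfloor1/(16\alpha^2)\rfloor$ and $k=\lfloor\log_2(\alpha^2K/4)\rfloor$, and let $n=mk$. These values satisfy $64m2^k\le K$ and $1/(4\sqrt m)\ge\alpha$.

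For $t\le\min\{n,T\}$ let $h_t^{(i)}=v_t^{(i)}e_1$ and $c_t=\sigma_te_1$. In later rounds all hints and costs are zero. For every outcome of the signs, some $w\in\Delta_K$ satisfies $\sum_iw^{(i)}v^{(i)}=\alpha(\sigma_1,\dots,\sigma_n)$, and $H(w)$ has no bad rounds. The hints do not depend on the signs, so every algorithm has expected cost zero. On the other hand, $\E\|S_T\|\ge\sqrt{\min\{n,T\}/3}$.
\end{proof}

\begin{corollary}\label{cor:minimax}
For all $d\ge2$, $T,K\ge1$, $B\ge0$ and $\alpha\in(0,1]$, the minimax regret $\reg^\star(T,K,\alpha,B)$ is given by~\eqref{eq:rate}.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, note that $\reg^\star$ is non-decreasing in $B$ and that $x\mapsto\min\{\sqrt T,x\}$ is subadditive. It therefore suffices to treat the three terms separately, which Theorems~\ref{thm:lbT}, \ref{thm:lbB} and~\ref{thm:lbK} do. When $\alpha^2K<16$, the term in $K$ is $O(1/\alpha)$ and is covered by Theorem~\ref{thm:lbT}.
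\end{proof}

\section{Other applications of the signed bound}\label{sec:apps}

The efficient algorithm \smw{} also handles hints whose quality is not well described by a count of bad rounds. We give two examples.

\subsection{Noisy hints}

If hints are correlated with the costs only in expectation, a constant fraction of the rounds may be bad. The bound~\eqref{eq:old} then gives nothing better than $\sqrt T$, but the deficit remains small.

\begin{theorem}
Let the hints and costs be adapted to a filtration $(\mathcal F_t)$. Suppose that for some fixed $w\in\Delta_K$ and $\alpha\in(0,1]$ we have $\E[\ip{c_t,h_t(w)}-\alpha\|c_t\|^2\mid\mathcal F_{t-1}]\ge0$ for all $t$. Then
\[
\E[\reg_{\smw}]=O\left(\frac{\log(e+\alpha^2T)+\sqrt{\log K}}{\alpha}\right).
\]
\end{theorem}

\begin{proof}
Let $Y_t=\frac\alpha2\|c_t\|^2-\ip{c_t,h_t(w)}$ and $\eta=2\alpha/9$. We have $|Y_t|\le\frac32\|c_t\|$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence
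\[
\E[e^{\eta Y_t}\mid\mathcal F_{t-1}]\le1+\Bigl(\frac{9\eta^2}4-\frac{\eta\alpha}2\Bigr)\E[\|c_t\|^2\mid\mathcal F_{t-1}]=1 .
\]
So $\exp(\eta\sum_{s\le t}Y_s)$ is a non-negative supermartingale, and the maximal inequality gives $\Pr[D^{H(w)}_{\alpha/2}\ge y]\le e^{-\eta y}$. Thus $\E D^{H(w)}_{\alpha/2}\le9/(2\alpha)$. Now apply Theorem~\ref{thm:mw} with threshold $\alpha/2$, followed by Jensen's inequality.
\end{proof}

\subsection{Fading hints}

When the correlation decays polynomially with time, \eqref{eq:profile} gives a bound with no factor $\log T$.

\begin{theorem}
Let $q\in(0,1/2)$. Suppose that the costs are unit vectors and that some $w\in\Delta_K$ satisfies $\sum_{s\le t}\ip{c_s,h_s(w)}\ge t^{1-q}$ for all $t$. Then $\reg_{\smw}\le20\,T^q/q+20\,(36\log K)^{1/(2-4q)}$.
\end{theorem}

\begin{proof}
By the first inequality in~\eqref{eq:hedge}, the sequence $H(\vec w)$ has $M_t\ge t^{1-q}-3\sqrt{t\log K}$. This is at least $t^{1-q}/2$ once $t\ge t_0=(36\log K)^{1/(1-2q)}$. The sum in~\eqref{eq:profile} is therefore at most $2\sqrt{t_0}+2T^q/q$.
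\end{proof}

\section{Conclusions}

We determined the minimax regret of OLO on the ball with many imperfect hints, and showed that not knowing the quality of the hints costs only a constant factor. The main step was to keep the sign of the curvature that a hint creates. We leave open whether the term $\sqrt{\log(e+\alpha^2K)}/\alpha$ can be attained in polynomial time. This matters only when neither $K$ nor $T$ is much larger than $1/\alpha^2$.

\appendix

\section{Single hint setting}\label{app:single}

Algorithm~\ref{alg:signed} maintains a total curvature $\rho_t$ and a level of trust $\theta_t\in[0,1]$ in the hint. Adding curvature when the losses supply too little goes back to~\cite{BHR07}. Learning a level of trust by gradient steps, against a comparator that switches off once, appears in~\cite{BCKP21}.

\begin{algorithm}[ht]
\caption{\signed}\label{alg:signed}
\begin{algorithmic}
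\STATE Set $\bar x_1\gets0$, $\rho_0\gets0$, $\theta_1\gets0$
\FOR{$t=1,2,\dots$}
\STATE Observe $h_t$ and play $x_t\gets\bar x_t-\frac12(1-\|\bar x_t\|^2)\,\theta_th_t$
\STATE Observe $c_t$; if $c_t=0$, keep the state unchanged and go to the next round
\STATE $b_t\gets\ip{c_t,h_t}$
\STATE $\rho_t\gets\max\{\rho_{t-1}+\theta_tb_t,\ \sqrt{V_t}\}$
\STATE $\bar x_{t+1}\gets-S_t/\max\{\rho_t,\|S_t\|\}$
\STATE $\theta_{t+1}\gets$ the projection of $\theta_t+b_t/\sqrt{V_t}$ onto $[0,1]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The points $x_t$ lie in $\cB$, because $\|\bar x_t\|\le1$ and $r+\frac12(1-r^2)\le1$ for all $r$. Rounds with $c_t=0$ affect neither the algorithm nor the bounds, so we assume that there are none. Let $G_t=\sum_{s\le t}\theta_sb_s$.

\begin{lemma}\label{lem:ftl}
$\displaystyle\reg_{\signed}\le\frac12\max_{0\le t\le T}\bigl(\sqrt{V_t}-G_t\bigr)+2\sum_{t=1}^T\frac{\|c_t\|^2}{\max\{\sqrt{V_t},G_t\}}$.
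\end{lemma}

\begin{proof}
Let $\lambda_t=\rho_t-G_t$. Then $\lambda_0=0$ and $\lambda_t=\max\{\lambda_{t-1},\sqrt{V_t}-G_t\}$. Hence $\lambda_t$ is non-decreasing, and
\begin{equation}\label{eq:rho}
\lambda_T=\max_{0\le t\le T}(\sqrt{V_t}-G_t),\qquad\rho_t\ge\max\{\sqrt{V_t},G_t\}.
\end{equation}
Let $\delta_t=\rho_t-\rho_{t-1}$. Since $\rho_{t-1}\ge\sqrt{V_{t-1}}$, we have $\theta_tb_t\le\delta_t\le\max\{\theta_tb_t,\sqrt{V_t}-\sqrt{V_{t-1}}\}$. In particular $|\delta_t|\le\|c_t\|$. Define
\[
\ell_t(x)=\ip{c_t,x}+\frac{\delta_t}2(\|x\|^2-1),\qquad
F_t(x)=\sum_{s\le t}\ell_s(x)=\ip{S_t,x}+\frac{\rho_t}2(\|x\|^2-1).
\]
For every $t\ge0$, the point $\bar x_{t+1}$ minimizes $F_t$ over $\cB$. As $\delta_t-\theta_tb_t=\lambda_t-\lambda_{t-1}\ge0$,
\begin{equation}\label{eq:surrogate}
\ip{c_t,x_t}=\ell_t(\bar x_t)+\frac{\lambda_t-\lambda_{t-1}}2(1-\|\bar x_t\|^2)\le\ell_t(\bar x_t)+\frac{\lambda_t-\lambda_{t-1}}2 .
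\end{equation}

Put $y=\bar x_t-\bar x_{t+1}$. Optimality of $\bar x_t$ gives $\ip{\nabla F_{t-1}(\bar x_t),y}\le0$, and we have $\|\nabla\ell_t(\bar x_t)\|\le2\|c_t\|$. Expanding the quadratic $F_t$ around $\bar x_t$, we get
\[
F_t(\bar x_t)-F_t(\bar x_{t+1})=\ip{\nabla F_{t-1}(\bar x_t)+\nabla\ell_t(\bar x_t),y}-\frac{\rho_t}2\|y\|^2
\le2\|c_t\|\|y\|-\frac{\rho_t}2\|y\|^2\le\frac{2\|c_t\|^2}{\rho_t}.
\]
This step does not require $\ell_t$ to be convex. On the unit sphere $F_T(u)=\ip{S_T,u}$, so $F_T(\bar x_{T+1})\le-\|S_T\|$. Therefore
\[
\sum_{t=1}^T\ell_t(\bar x_t)=F_T(\bar x_{T+1})+\sum_{t=1}^T\bigl(F_t(\bar x_t)-F_t(\bar x_{t+1})\bigr)\le-\|S_T\|+\sum_{t=1}^T\frac{2\|c_t\|^2}{\rho_t}.
\]
Together with~\eqref{eq:rho} and~\eqref{eq:surrogate}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gate}
For every $t$ we have $G_t\ge M_t-2\sqrt{V_t}$.
\end{lemma}

\begin{proof}
Projection onto $[0,1]$ does not increase the distance to any $\theta\in[0,1]$. So for such $\theta$,
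\[
b_s(\theta-\theta_s)\le\frac{\sqrt{V_s}}2\bigl((\theta_s-\theta)^2-(\theta_{s+1}-\theta)^2\bigr)+\frac{\|c_s\|^2}{2\sqrt{V_s}}.
\]
Fix $0\le r\le t$. Sum this inequality with $\theta=1$ over $s\le r$, and with $\theta=0$ over $r<s\le t$. The left sides add up to $\sum_{s\le r}b_s-G_t$. The sequence $V_s$ is non-decreasing and $(\theta_s-\theta)^2\le1$. Hence, by summation by parts, the first terms on the right add up to at most $\sqrt{V_t}/2$ on each of the two intervals. The second terms add up to at most $\sqrt{V_t}$ in total. Maximizing over $r$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $\Sigma=\sum_{t\le T}\|c_t\|^2/(\sqrt{V_t}+M_t)$. By Lemma~\ref{lem:gate},
\[
\max\{\sqrt{V_t},G_t\}\ge\tfrac34\sqrt{V_t}+\tfrac14G_t\ge\tfrac14(\sqrt{V_t}+M_t),
\]
so the second term in Lemma~\ref{lem:ftl} is at most $8\Sigma$. For the first term, we use the inequality $(3v-M)(v+M)\le4v^2$ and the fact that $\sqrt{V_s}+M_s$ is non-decreasing. For $t\ge1$ these give
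\[
\sqrt{V_t}-G_t\le3\sqrt{V_t}-M_t\le\frac{4V_t}{\sqrt{V_t}+M_t}\le4\sum_{s\le t}\frac{\|c_s\|^2}{\sqrt{V_s}+M_s}\le4\Sigma .
\]
Hence $\reg_{\signed}\le2\Sigma+8\Sigma$, which is~\eqref{eq:profile}.

Since $M_t\ge0$, we have $\Sigma\le\int_0^{V_T}v^{-1/2}\,dv=2\sqrt{V_T}$. Finally, let $D=D^{\vec h}_\alpha$. Then $M_t\ge(\alpha V_t-D)_+$, and the function $1/(\sqrt v+(\alpha v-D)_+)$ is decreasing in $v$. Splitting its integral at $v=D/\alpha$ and shifting the second part, we obtain
\[
\Sigma\le\int_0^{V_T}\frac{dv}{\sqrt v+(\alpha v-D)_+}
\le\int_0^{D/\alpha}\frac{dv}{\sqrt v}+\int_0^{V_T}\frac{dv}{\sqrt v+\alpha v}
=2\sqrt{\frac D\alpha}+\frac2\alpha\log\bigl(1+\alpha\sqrt{V_T}\bigr).
\]
This proves~\eqref{eq:single}.
\end{proof}

\section{Full proofs: Many hints}\label{app:many}

To prove Proposition~\ref{prop:weights}, we first analyze a single level.

\begin{lemma}\label{lem:level}
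Let $\eps=8^{-J}$. If the level-$J$ learner is run on $a_1,\dots,a_n\in[-1,1]^K$, then for all $w\in\Delta_K$,
\[
\sum_{t=1}^n\ip{a_t,w_t}\ge\sum_{t=1}^n\phi(\ip{a_t,w})-139\,\eps\sum_{t=1}^n\|a_t\|_\infty^2-38400\,\Lambda(\eps).
\]
\end{lemma}

\begin{proof}
Write $U_t^\star=\max_{p\in\cP}U_t(p)$ and $\gamma_t=\|a_t\|_\infty$. The function $U_{t-1}$ is continuous and strictly concave, so its maximizer $p^t$ exists and is unique. The point $Q(1/K,\dots,1/K)\in\cP$ has only positive coordinates, and $-y\log y$ has infinite slope at $0$. Hence $p^t$ has only positive coordinates too. The Bregman divergence of $-\Ent$ is the Kullback--Leibler divergence, so first-order optimality gives
\[
U_{t-1}(p)\le U^\star_{t-1}-\sum_j\zeta_j^{-1}\KL(p_j\,\|\,p^t_j)\qquad\text{for all }p\in\cP .
\]
For probability vectors $\pi,\pi'$ and any vector $g$, Jensen's inequality gives $\ip{g,\pi}-\KL(\pi\,\|\,\pi')\le\log\ip{e^g,\pi'}$. Applying this to each $j$ with $g=\log(1+\zeta_jf_j^{a_t})$, we get
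\[
U_t^\star-U^\star_{t-1}\le\sum_j\zeta_j^{-1}\log\bigl(1+\zeta_j\ip{f_j^{a_t},p^t_j}\bigr)\le\sum_j\ip{f_j^{a_t},p_j^t}\le\ip{a_t,\mu(p^t)}+64\eps\gamma_t^2 .
\]
The last inequality holds at each point $Q(w')$ by Proposition~\ref{prop:layers}(a), and it extends to $\cP$ by linearity. Summing over $t$,
\begin{equation}\label{eq:telescope}
\sum_{t=1}^n\ip{a_t,w_t}\ge U_n^\star-U_0^\star-64\eps\sum_{t=1}^n\gamma_t^2 .
\end{equation}
By Proposition~\ref{prop:layers}(c), $U_0^\star\le200\sum_j\tau_j\log|E_j|\le38400\,\Lambda(\eps)$. Entropy is non-negative, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. So Proposition~\ref{prop:layers}(a) and~(b) give
\[
U_n^\star\ge U_n(Q(w))\ge\sum_{t=1}^n\sum_j\Bigl\langle f_j^{a_t}-\frac{(f_j^{a_t})^2}{200\tau_j},\,Q_j(w)\Bigr\rangle
\ge\sum_{t=1}^n\Bigl(\phi(\ip{a_t,w})-(64+11)\eps\gamma_t^2\Bigr).
\]
Substituting both estimates into~\eqref{eq:telescope} proves the lemma.
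\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Let $\eps_J=8^{-J}$ and $\Lambda_J=\Lambda(\eps_J)\ge1$. For $y\ge0$ we have $\log(e+y)\le(1+\log64)\log(e+y/64)$, and $1+\log 64<16/3$. Together with~\eqref{eq:Lambda}, this shows that
\[
\tfrac32\Lambda_J\le\Lambda_{J+1}\le8\Lambda_J .
\]
Throughout the run of the level-$J$ learner, including its last round, $\eps_JW\le\Lambda_J+1\le2\Lambda_J$. Recall that $\|a_s\|_\infty\le\|c_s\|$. By Lemma~\ref{lem:level}, the sum of $\phi(\ip{a_s,w})-\ip{a_s,w_s}$ over any initial part of this run is $O(\Lambda_J)$. If round $t$ belongs to level $J$, the geometric growth of the $\Lambda_J$ therefore gives
\[
\sum_{s\le t}\bigl(\phi(\ip{a_s,w})-\ip{a_s,w_s}\bigr)\le O(\Lambda_1+\dots+\Lambda_J)=O(\Lambda_J).
\]
Given $\beta\in(0,1]$, choose $I\ge1$ with $\eps_I<\beta\le8\eps_I$. If $J\le I$, then $\Lambda_J\le\Lambda_I\le8\Lambda(\beta)$ by~\eqref{eq:Lambda}. If $J>I$, then level $J-1$ ended before round $t$, so $\Lambda_J\le8\Lambda_{J-1}\le8\eps_{J-1}V_t\le8\beta V_t$. In both cases $\Lambda_J\le8(\beta V_t+\Lambda(\beta))$, as required.
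\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Let $N=64m$, and let $u,u_1,\dots,u_N$ be independent and uniform in $\{\pm1\}^m$. Let $\sigma_1,\dots,\sigma_N$ be further independent uniform signs. The symmetrization inequality and the contraction inequality for the $1$-Lipschitz function $|\cdot|$ (see~\cite[Lemmas 26.2 and 26.9]{SB14}) give the first two steps of
\begin{align*}
\E\sup_{\|y\|=1}\Bigl(\E_u|\ip{u,y}|-\frac1N\sum_{i=1}^N|\ip{u_i,y}|\Bigr)
&\le\frac2N\,\E\sup_{\|y\|=1}\sum_{i=1}^N\sigma_i|\ip{u_i,y}|\\
&\le\frac2N\,\E\Bigl\|\sum_{i=1}^N\sigma_iu_i\Bigr\|\le2\sqrt{\frac mN}=\frac14 .
\end{align*}
By Khintchine's inequality, $\E_u|\ip{u,y}|\ge1/\sqrt3>1/2$ for every unit vector $y$. We can therefore fix $u_1,\dots,u_N$ such that $\frac1N\sum_i|\ip{u_i,y}|\ge\|y\|/4$ for all $y\in\R^m$.

Take the vectors $(s_1u_i,\dots,s_ku_i)\in\{\pm1\}^{mk}$, for $i\le N$ and $s\in\{\pm1\}^k$. At a point $y=(y_1,\dots,y_k)\in(\R^m)^k$, the support function of their convex hull equals
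\[
\max_{i\le N}\sum_{l=1}^k|\ip{u_i,y_l}|\ge\sum_{l=1}^k\frac1N\sum_{i=1}^N|\ip{u_i,y_l}|\ge\frac14\sum_{l=1}^k\|y_l\|\ge\frac{\|y\|_1}{4\sqrt m}.
\]
The right side is the support function of the cube $\frac1{4\sqrt m}[-1,1]^{mk}$, so the convex hull contains this cube.
\end{proof}

\end{document}
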